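\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\DeclareMathOperator{\tr}{tr}

\title{Fisher Information, Kinks, and Generalization\\ of Deep Rectified Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the Fisher-Rao geometry at the trained weights controls the generalization error of a deep ReLU network. The obstacle is that minima of such networks can sit on kinks, where the loss has no Hessian and the trained weights have no density. We prove that, when weight decay is centered at the Gaussian initialization, with high probability every local minimum of a network of any width and depth obeys a bound made of three quantities evaluated at that point. They are the Fisher-Rao norm, the log-determinant of the Fisher information, and the number of independent pre-activations that vanish on the sample. The network is not perturbed, and no margin, Lipschitz constant or lower bound on pre-activations is assumed. For the hinge loss the result becomes a support vector bound. Examples show that none of the three terms can be removed; in particular, flatness of every smooth piece of the loss is not enough. The analysis rests on two structural lemmas: the curvature at a minimum is dominated by the Fisher information, and the sets of kinks have small Gaussian volume.
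\end{abstract}

\section{Introduction}

Deep networks can fit arbitrary labels, so an explanation of their accuracy on new data has to single out some property of the trained weights. Liang, Poggio, Rakhlin and Stokes \cite{liang} proposed to look for this property in information geometry. They introduced the Fisher-Rao norm, showed that it lies below the usual weight norms, and proved that it controls generalization for deep linear networks. For rectified networks their bound contains an approximation error that was left unestimated. Two questions remain: (1) Does the Fisher-Rao geometry at a trained ReLU network bound its test error? (2) If it does not suffice, what is missing?

In this paper we answer both questions for the local minima of
\begin{equation}\label{eq:objective}
\Phi(\theta)=\hL(\theta)+\frac{\lambda}{2}\|\theta-\omega\|^2,\qquad \omega\sim\mathcal N(0,\tau^2\Id),
\end{equation}
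that is, the training loss with weight decay toward the random initialization. What is missing is one integer, the number $\kappa(\theta)$ of independent pre-activations that are exactly zero on the sample. Informally, for $L$ hidden layers and $N$ examples, all local minima simultaneously satisfy
\[
N\,(\text{test error}-\text{training error})_+^2\ \lesssim\ \frac{\|\theta\|_{\rm fr}}{\lambda\tau^2}+(L+1)\log\det\Big(\Id+\frac{\I(\theta)}{(L+1)\lambda}\Big)+\kappa(\theta)\,\Lambda+\log N .
\]
Here $\I(\theta)$ is the Fisher information matrix, and $\Lambda$ is the depth times a logarithm. The width and the product of the weight norms appear only inside that logarithm.

Determinants of this kind go back to the Occam factor of MacKay \cite{mackay} and to flat minima \cite{hochreiter}. They have entered PAC-Bayes bounds for randomized networks through quadratic or Laplace approximations of the loss \cite{jia,yang,hodgkinson}. Known bounds for an unperturbed ReLU network use other information: products of weight norms \cite{bartlett,golowich}, the inverse of the smallest pre-activation \cite{nagarajan}, stability under finite perturbations of all layers \cite{wei}, or the spectra of the hidden features \cite{li}. Kharel et al.\ \cite{kharel} relate the error of nonlinear least squares to the trained Jacobian and a curvature term.

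The closest work is that of Clerico et al.\ \cite{clerico}. They follow the density of the random initialization through gradient descent, and obtain bounds for twice differentiable objectives in terms of the Hessian along the trajectory. The analogous change of variables from $\omega$ to the critical points of \eqref{eq:objective} is known in differential privacy \cite{chaudhuri} and in posterior sampling. In particular, Ba et al.\ \cite{ba} sum over all critical points with inverse Jacobian weights, and use the Gauss-Newton matrix to approximate the Jacobian. We borrow this change of variables.

For rectified networks, however, the density argument breaks down. Their minima are often points of non-differentiability \cite{laurent}, and a set of initializations of positive probability is then mapped into a null set that depends on the data. The resulting law is singular with respect to any fixed Gaussian prior. This is a real obstruction: we construct minima at which every smooth piece of the loss is almost flat and the network has nevertheless memorized the sample. We resolve it by regarding the examples that lie on kinks as a compression set \cite{littlestone}, and by bounding the Gaussian volume of the nonlinear set that they cut out. A matrix inequality then removes the second derivatives of the network from the determinant, leaving the Fisher information.

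Section~\ref{sec:geometry} states these structural results. Section~\ref{sec:fr} defines the complexity and compares it with the Fisher-Rao norm. Section~\ref{sec:gen} contains the generalization theorem, with margin and support vector bounds as corollaries. Section~\ref{sec:examples} gives lower bounds and an estimate of the number of kinks. Proofs are in Appendix~\ref{sec:proofs}.

\section{Geometry of Rectified Networks at a Kink}\label{sec:geometry}

\begin{defn}[Rectified network]\label{def:net}
Let $\theta=(\theta^0,\dots,\theta^L)\in\R^d$, where $L\ge1$ and some blocks may be empty. With $\sigma(z)=\max\{z,0\}$ applied coordinatewise, put
\[
O^0=(1,x),\qquad u^{t+1}=W^t(\theta^t)\,(O^0,\dots,O^t),\qquad O^{t}=\sigma(u^{t})\in\R^{k_t}\quad(1\le t\le L),
\]
and $f_\theta(x)=u^{L+1}$. Each matrix $W^t$ is an affine function of $\theta^t$, and may also depend on the label. The number of hidden units is $n=k_1+\dots+k_L$. The network is \emph{plain} if it is fully connected, has no biases or skip connections, and $\theta^t$ is the weight matrix of layer $t$.
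\end{defn}

Plain networks are the ReLU networks of \cite{liang} with a linear output layer. The definition also covers biases, convolutions, residual connections and frozen weights.

The examples $(X_i,Y_i)$, $i\in[N]$, are i.i.d.\ and independent of $\omega$, and $\hE$ denotes the sample average. The loss $\ell(f,y)$ is convex and $C^2$ in $f$, and $\hL(\theta)=\hE\,\ell(f_\theta(X),Y)$. The constants $\lambda,\tau>0$ are fixed in advance. Matrix norms are operator norms.

A \emph{pattern} is an array $s$ with entries in $\{-1,0,1\}$, indexed by the pairs $\alpha=(i,j)\in[N]\times[n]$ of an example and a hidden unit. Given $s$, replace the activation at $\alpha$ by multiplication with $\mathbf 1\{s_\alpha=1\}$. Denote the resulting pre-activations, outputs and objectives by $u^s_\alpha$, $f^s_i$, $\hL^s$ and $\Phi^s$. By induction over layers, $u^s_\alpha$ and $f_i^s$ are polynomials that are \emph{affine in each block} $\theta^t$. Moreover, $u_{(i,j)}^s$ has degree at most $L$, and depends only on example $i$ and its signs in earlier layers.

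Let $s(\theta)$ be the pattern of signs of the true pre-activations $u_\alpha(\theta)$. A gradient written without a pattern is computed with $s(\theta)$; this is backpropagation with $\sigma'(0)=0$. A pattern $q$ is \emph{adjacent} to $\theta$ if it agrees with $s(\theta)$ wherever $s(\theta)$ is nonzero.

\begin{defn}[Kink number]
Set $V(\theta)=\mathrm{span}\{\nabla u_\alpha(\theta): u_\alpha(\theta)=0\}$ and $\kappa(\theta)=\dim V(\theta)$.
\end{defn}

Thus $\kappa$ is at most the number of pre-activations that vanish on the sample. Nonzero pre-activations do not contribute, however small they are.

\begin{lem}[Gradients at a Kink]\label{lem:gradient}
(a) If $q$ is adjacent to $\theta$, then $f^q_i(\theta)=f_\theta(X_i)$ and, for each output coordinate, $\nabla f_i^q(\theta)-\nabla f_\theta(X_i)\in V(\theta)$.

(b) If $\theta$ is a local minimum of $\Phi$, there are convex weights $w_q$ on the adjacent patterns such that
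\begin{equation}\label{eq:stationary}
\lambda(\omega-\theta)=\sum_q w_q\nabla\hL^q(\theta).
\end{equation}
\end{lem}

Write $J^q$ for the Jacobian of $f^q$ in $\theta$. The Hessian of a smooth piece of the loss is
\begin{equation}\label{eq:hessian}
\nabla^2\hL^q=\hE\big[(J^q)^T\,\nabla_f^2\ell\;J^q\big]+Q^q,\qquad Q^q=\hE\sum_c\frac{\partial\ell}{\partial f_c}\,\nabla^2 f^q_c ,
\end{equation}
where $c$ runs over the output coordinates. The matrix $Q^q$ need not be small or of low rank, but its diagonal blocks vanish. The next lemma shows that this is enough at a minimum.

\begin{lem}[Fisher Information Dominates Curvature]\label{lem:det}
Split $\R^d$ into $m\ge2$ coordinate blocks. Let $F\succeq0$, and let $Q$ be symmetric with zero diagonal blocks. Let $A$ be the restriction of the quadratic form $\Id+F+Q$ to a subspace of codimension $r$. If $A\succ0$, then
\[
\log\det A\le m\log\det(\Id+F/m)+mr\log(1+\|Q\|).
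\]
\end{lem}

The last structural result concerns the sets on which kinks occur. For $K\subseteq[N]\times[n]$, let
\[
\Sigma_K=\{\theta:\ u_\alpha(\theta)=0\text{ for }\alpha\in K,\text{ and }(\nabla u_\alpha(\theta))_{\alpha\in K}\text{ are linearly independent}\}.
\]
This set depends only on the examples that appear in $K$. Let $\gamma_r$ be the $(d-r)$-dimensional Hausdorff measure weighted by $(2\pi\tau^2)^{-(d-r)/2}e^{-\|\theta\|^2/2\tau^2}$. A linear subspace of codimension $r$ has $\gamma_r$-measure one.

\begin{lem}[Volume of Kink Sets]\label{lem:volume}
For every sample and every $K$ with $|K|=r\le d$,
\[
\gamma_r(\Sigma_K)\le\Gamma^r,\qquad \Gamma:=dL\prod_{t=1}^L(8eLk_t).
\]
\end{lem}

The network may have exponentially many activation regions in $d$, but the exponent in this bound is only $r$.

\section{Fisher-Rao Complexity and Geometry}\label{sec:fr}

\subsection{Definition and comparison with the Fisher-Rao norm}

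With $J=J^{s(\theta)}$, define
\[
\I(\theta)=\hE\big[J^T\,\nabla_f^2\ell\;J\big],\qquad \|\theta\|_{\rm fr}^2=\hE\,\langle\theta,\nabla_\theta\ell(f_\theta(X),Y)\rangle^2 .
\]
For the squared and cross-entropy losses, $\I(\theta)$ is the Fisher information of the model on the training inputs. The second quantity is the Fisher-Rao norm of \cite{liang} under the empirical distribution. Let $B(\theta)$ be the largest value of $\|Q^q(\theta)\|$ over adjacent patterns $q$.

\begin{defn}[Fisher-Rao complexity]\label{def:complexity}
Set
\begin{equation}\label{eq:complexity}
\C(\theta)=\underbrace{\frac{\langle\theta,\theta-\omega\rangle}{\tau^2}}_{\text{radial term}}+\underbrace{(L+1)\log\det\Big(\Id+\frac{\I(\theta)}{(L+1)\lambda}\Big)}_{\text{Fisher term}}+\underbrace{\kappa(\theta)\,\Lambda(\theta)}_{\text{kink term}},
\end{equation}
where $\Lambda(\theta)=\log(4Nd)+(L+1)\log\big(22n^2(1+B(\theta)/\lambda)\big)$.
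\end{defn}

The Fisher term is at most $\tr\I(\theta)/\lambda$. For a plain network, the product rule gives
\[
B\le L\max_t\|W^t\|^{L-1}\;\hE\big[\|\nabla_f\ell\|\,\|X\|\big].
\]
The radial term appears to depend on the size of the weights. At a minimum it depends only on the function that the network computes.

\begin{prop}[Radial Term]\label{prop:radial}
At a local minimum of $\Phi$, a plain network satisfies
\[
\lambda\langle\theta,\theta-\omega\rangle=-(L+1)\,\hE\langle\nabla_f\ell,f_\theta(X)\rangle\le\min\big\{\|\theta\|_{\rm fr},\ (L+1)\big(\hL(0)-\hL(\theta)\big)\big\}.
\]
\end{prop}

\subsection{Motivation and invariance}

\noindent\textbf{The norm alone}\quad
No uniform bound over a Fisher-Rao ball is possible for rectified networks. For the absolute loss, the population Fisher-Rao norm is $(L+1)\|f_\theta\|_{L^2}$ \cite{liang}. Three units compute
\[
h^{-1}\big[\sigma(\langle w+hv,x\rangle)-2\sigma(\langle w,x\rangle)+\sigma(\langle w-hv,x\rangle)\big]=\big(|\langle v,x\rangle|-|\langle w,x\rangle|/h\big)_+ .
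\]
Take Gaussian inputs in dimension at least two, $v=X_1$, and a generic $w\perp X_1$. As $h\to0$ the value at $X_1$ stays fixed, the other sample values become zero, and the $L^2$ norm tends to zero. Hence the unit ball has infinite Rademacher complexity. This is why we work at minima and use the whole Fisher matrix.

\medskip
\noindent\textbf{Flatness}\quad
In the Fisher term, each eigenvalue well above $\lambda$ costs a logarithm, and each eigenvalue well below $\lambda$ costs almost nothing. The kink term treats a kink as one more stiff direction. Although its curvature is infinite, its cost is only $\Lambda$.

\medskip
\noindent\textbf{Invariance}\quad
The kink number is a rank, and is unchanged by smooth changes of coordinates. By Proposition~\ref{prop:radial}, the radial term of a plain network is a functional of $f_\theta$. The Fisher term depends on the eigenvalues of the Fisher-Rao metric relative to the metric of the penalty, so it is unchanged when both are written in new coordinates. The nodewise rescalings of Dinh et al.\ \cite{dinh} can make $\I(\theta)$ arbitrarily large, but they do not preserve local minimality for \eqref{eq:objective}. The training objective selects the representative at which flatness is measured.

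\section{Capacity Control and Generalization}\label{sec:gen}

\subsection{Generalization at every local minimum}

Fix a measurable error function $\mathsf e(f,y)\in[0,1]$, for example the classification error. Write $\err(\theta)=\E\,\mathsf e(f_\theta(X),Y)$ and $\herr(\theta)=\hE\,\mathsf e(f_\theta(X),Y)$.

\begin{thm}[Deep Rectified Networks]\label{thm:main}
Consider any network in Definition~\ref{def:net} and any data distribution. With probability at least $1-\delta$ over the sample and $\omega$, every local minimum $\theta$ of $\Phi$ satisfies
\[
\err(\theta)\le\herr(\theta)+\sqrt{\frac{2\,\herr(\theta)\,\C_\delta(\theta)}{N}}+\frac{2\,\C_\delta(\theta)}{N},\qquad \C_\delta(\theta):=\C(\theta)+\log\frac{2(N+1)}{\delta}\ \ge 0 .
\]
For a plain network, the radial term may be replaced by $\|\theta\|_{\rm fr}/(\lambda\tau^2)$.
\end{thm}

The theorem holds for all local minima at once, so it does not matter which optimizer finds them. For a plain network at a minimum without kinks, the bound involves only the Fisher-Rao norm and the Fisher matrix at that single point. These are computed from first derivatives of the network.

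The proof runs as follows. Almost surely, each minimum lies on a smooth piece of some $\Sigma_K$ with $|K|=\kappa$. On this piece we change variables from $\omega$ to the pair formed by $\theta$ and a normal vector. Lemma~\ref{lem:det} bounds the Jacobian. The Gaussian measure on $\Sigma_K$ serves as a prior, since it is independent of all but $\kappa$ examples, and Lemma~\ref{lem:volume} bounds its total mass.

\begin{remark}[Saddle points]\label{rem:saddle}
The theorem extends to all solutions of \eqref{eq:stationary}, which include the Clarke stationary points. One replaces $\kappa$ by $\kappa+2\iota$, where $\iota$ is the Morse index of $\Phi$ restricted to the smooth piece through $\theta$. The argument is given after the proof of the theorem.
\end{remark}

\subsection{Margins and support vectors}

Linear classifiers have two classical dimension-free guarantees, one through the margin and one through the support vectors. Theorem~\ref{thm:main} gives a counterpart of each. In both corollaries the network is plain with one output, $Y\in\{-1,1\}$, and $\mathsf e(f,y)=\mathbf 1\{yf\le0\}$.

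\begin{cor}[Margin Bound with the Learned Gradients]\label{cor:margin}
For the logistic loss, let $G=\max_i\|\nabla f_\theta(X_i)\|$. Every local minimum satisfies
\[
\C(\theta)\le\frac{\hL(\theta)}{\lambda}\Big(G^2+\frac{L+1}{\tau^2}\log\big(1+1/\hL(\theta)\big)\Big)+\kappa(\theta)\Lambda(\theta).
\]
\end{cor}

The ratio $\hL(\theta)/\lambda$ acts as an inverse squared margin. Indeed, if $\Phi(\theta)\le\Phi(\theta^*)$ for some $\theta^*$ with $\hL(\theta^*)\le\frac\lambda2\|\theta^*-\omega\|^2$, then $\hL(\theta)/\lambda\le\|\theta^*-\omega\|^2$. The role of the radius of the data is played by the gradients at the training points after training.

\begin{cor}[Support Vector Bound]\label{cor:svm}
Take the hinge loss $\max\{0,1-yf\}$, and suppose $\lambda\tau^2\ge1/N$. Let $k(\theta)=\#\{i:Y_if_\theta(X_i)\le1\}$. With probability at least $1-\delta$, every local minimum satisfies
\[
\err(\theta)\le\frac3N\Big((L+2)\,k(\theta)+\kappa(\theta)\Lambda(\theta)+\log\frac{2(N+1)}\delta\Big).
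\]
Here $\kappa$ and $\Lambda$ are computed with the hinge regarded as one more hidden layer.
\end{cor}

For comparison, the compression bound of Snyder and Vishwanath \cite{snyder} grows with the number of support vectors times the number of neurons, and requires a maximum margin assumption.

\section{Examples and Lower Bounds}\label{sec:examples}

\noindent\textbf{Each term is needed}\quad
The next theorem uses networks with frozen weights, which Definition~\ref{def:net} allows.

\begin{thm}[Sharpness]\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $N$ be large and $1\le d\le N/\log N$. Take the squared loss, $\tau=1$ and $\mathsf e(f,y)=\mathbf 1\{|f-y|>1/2\}$. For each case below there are a distribution, a network with $L=2$ and $d$ parameters, and a value of $\lambda$, such that with probability at least $1-2/N$ some local minimum has
\[
\herr(\theta)=0,\qquad\err(\theta)\ge\tfrac12,\qquad|\langle\theta,\theta-\omega\rangle|\le1,
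\]
and has the stated property.
\begin{itemize}
\item[(a)] The kink number is zero and the Fisher term is at most $cN$.
\item[(b)] The kink term is at most $cN$. For every adjacent $q$, the Hessian $\nabla^2\hL^q(\theta)$ is positive semidefinite with trace at most $\lambda$, and the Fisher term is at most $1$.
\item[(c)] With $\omega$ replaced by $0$, the kink number is zero and the Fisher term is at most $1$.
\end{itemize}
\end{thm}

In (a) and (b), Theorem~\ref{thm:main} is attained up to a constant by the Fisher term alone and by the kink term alone. Case (b) also shows that a bound through the Fisher or Hessian determinant, without a kink term, is false for rectified networks, even if one takes the worst adjacent piece. Case (c) shows that the center of the penalty must be random.

The radial term is needed as well. Let $X$ be uniform on $[2N]$, and take $f_\theta(x)=\theta_x$, $\ell=-f$, $\mathsf e=\mathbf 1\{f\le0\}$, $\tau=1$ and $\lambda=N^{-2}$. The other two terms vanish, and the minimizer is $\theta_x=\omega_x+N\,\#\{i:X_i=x\}$. With probability tending to one, $\herr=0$ and $\err\ge1/5$.

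\medskip
\noindent\textbf{The number of kinks}\quad
The kink number is measured at the solution. With one hidden layer we can also bound it in advance, and it can be far below both $d$ and $N$.

\begin{prop}[Few Kinks]\label{prop:few}
Let $f_\theta(x)=n^{-1/2}\sum_{j=1}^n\epsilon_j\sigma(\langle w_j,x\rangle)$, with fixed signs $\epsilon_j$ and $\theta=(w_j)_j$. Take the logistic loss and $\tau=1$. Suppose that $X_1,\dots,X_N$ are almost surely linearly independent unit vectors, so that $d\ge nN$. With probability at least $1-\delta$, every local minimum satisfies
\[
\kappa(\theta)\le\frac{3\sqrt n}{\lambda}+\log\frac1\delta,\qquad \C(\theta)\le\frac1\lambda+\kappa(\theta)\cdot O(\log(2d)).
\]
\end{prop}

\section{Further Discussion}

We have shown that, at the local minima of \eqref{eq:objective}, the Fisher-Rao geometry and the kink number together control generalization for deep rectified networks, and that neither does so alone. The result has three limits. It concerns exact minima. It uses a randomly centered penalty, which cannot be avoided in the generality of Definition~\ref{def:net}. Finally, for deep networks we do not bound $\kappa$ in advance, and we have not measured it on real data. Determining which optimizers find minima with few kinks would connect the theorem to the algorithmic question raised in \cite{liang}.

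\appendix
\section{Proofs}\label{sec:proofs}

Besides the area formula \cite[Section 3.2]{federer}, we use three standard facts.
\begin{itemize}
\item[(F1)] A semialgebraic set is a finite union of smooth manifolds. A semialgebraic subset of a $k$-dimensional semialgebraic manifold has semialgebraic relative interior, and if that interior is empty the subset has dimension less than $k$ \cite[Chapter 2]{bcr}.
\item[(F2)] A list of $M\ge r$ real polynomials of degree at most $L$ in $r$ variables takes at most $(8eLM/r)^r$ sign vectors in $\{-1,0,1\}^M$. This is Warren's bound in the form given in \cite{goldberg}.
\item[(F3)] A system of $r$ real polynomial equations of degree at most $L$ in $r$ variables has at most $L^r$ solutions with invertible Jacobian (B\'ezout's theorem).
\end{itemize}

\subsection{Structural lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
(a) Put $s=s(\theta)$ and $V=V(\theta)$. We show by induction over layers that $u^q_\alpha=u^s_\alpha$ and $\nabla u_\alpha^q-\nabla u^s_\alpha\in V$ at $\theta$. In the first layer the two polynomials coincide. Suppose the claim holds at $\alpha$, and consider the activation $O^q_\alpha=\mathbf 1\{q_\alpha=1\}u^q_\alpha$. If $s_\alpha\ne0$, the gates agree, so the claim passes to $O_\alpha$. If $s_\alpha=0$, then $O^q_\alpha=O^s_\alpha=0$ and $\nabla O^s_\alpha=0$. In this case $\nabla u_\alpha^q\in\nabla u_\alpha^s+V=V$, so $\nabla O^q_\alpha\in V$. The product rule applied to $W^t(\theta^t)(O^0,\dots,O^t)$ now gives the claim for the next layer, and finally for the output.

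(b) Nonzero signs persist near $\theta$, so every nearby point has a pattern adjacent to $\theta$. Hence $\Phi\le\max_q\Phi^q$ near $\theta$, where $q$ ranges over adjacent patterns. By (a), $\Phi^q(\theta)=\Phi(\theta)$ for all these $q$. If $0$ were outside the convex hull of the vectors $\nabla\Phi^q(\theta)$, some direction would strictly decrease every $\Phi^q$, and therefore $\Phi$. So $\sum_qw_q\nabla\Phi^q(\theta)=0$ for some convex weights, which is \eqref{eq:stationary}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $T$ be the subspace and $P$ the orthogonal projection onto it. The matrix $\tilde A=\Id+P(F+Q)P$ is positive definite, and $\det\tilde A=\det A$. The quadratic form of $H=PQP-Q$ vanishes on $T$, so $H$ has at most $r$ positive eigenvalues. Its positive part $H_+$ therefore has rank at most $r$ and norm at most $2\|Q\|$.

Put $S=PFP+H_+\succeq0$. Then $\tilde A\preceq\Id+S+Q$, and the diagonal blocks satisfy $0\prec\tilde A_{tt}\preceq\Id+S_{tt}$. Let $\Pi_t$ be the projection onto block $t$. Fischer's inequality $\det\tilde A\le\prod_t\det\tilde A_{tt}$ and the concavity of $\log\det$ give
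\[
\log\det A\le\sum_t\log\det(\Id+S_{tt})=\sum_t\log\det(\Id+S^{1/2}\Pi_tS^{1/2})\le m\log\det(\Id+S/m).
\]
For $S_1,S_2\succeq0$ one has $\det(\Id+S_1+S_2)\le\det(\Id+S_1)\det(\Id+S_2)$. By interlacing, $\det(\Id+PFP/m)\le\det(\Id+F/m)$. Since $m\ge2$, we also have $\det(\Id+H_+/m)\le(1+\|Q\|)^r$. Combining these proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
For $r=0$ we have $\gamma_0(\R^d)=1$. Let $r\ge1$, and discard the examples that do not appear in $K$, so that at most $r$ remain. Split $\Sigma_K$ according to the pattern $s$ on these examples. Each part is a Borel subset of the $(d-r)$-dimensional manifold
\begin{equation}\label{eq:manifold}
M_{s,K}=\{\theta:\ u^s_\alpha(\theta)=0\text{ for }\alpha\in K,\text{ and }(\nabla u^s_\alpha(\theta))_{\alpha\in K}\text{ are linearly independent}\}.
\end{equation}
For $E\subseteq[d]$ with $|E|=d-r$, let $\pi_E$ be the coordinate projection, and let $j_E(\theta)\ge0$ be its Jacobian on the tangent space of $M_{s(\theta),K}$. By the Cauchy-Binet formula $\sum_Ej_E^2=1$, so $\sum_Ej_E\ge1$. Since $\|\theta\|\ge\|\pi_E\theta\|$, the area formula gives
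\[
\gamma_r(\Sigma_K)\le\sum_E\ \sup_{v\in\R^{d-r}}\#\{\theta\in\Sigma_K:\ \pi_E\theta=v,\ j_E(\theta)\ne0\}.
\]

Fix the $r$-dimensional plane $\pi_E^{-1}(v)$. We count its patterns layer by layer, as in \cite{bmm}. Given the signs in the earlier layers, the signs in layer $t$ are those of at most $rk_t$ polynomials of degree at most $L$ in $r$ variables. By (F2) there are at most $(8eLk_t)^r$ possibilities. For a fixed pattern $s$, the condition $j_E\ne0$ says that the plane is transversal to $M_{s,K}$. The points to be counted are thus solutions of $(u^s_\alpha)_{\alpha\in K}=0$ on the plane with invertible Jacobian. By (F3) there are at most $L^r$ of them. There are at most $d^r$ sets $E$, and the three bounds multiply to $\Gamma^r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
In a plain network each $f^q_i$ is homogeneous of degree $L+1$, so $\langle\theta,\nabla f_i^q\rangle=(L+1)f^q_i$. This is the identity of \cite[Lemma 2.1]{liang}, applied to each piece. Taking the inner product of \eqref{eq:stationary} with $\theta$ and using Lemma~\ref{lem:gradient}(a) gives the equality. The same identity gives $\|\theta\|_{\rm fr}^2=(L+1)^2\,\hE\langle\nabla_f\ell,f_\theta(X)\rangle^2$, so the first bound follows from the Cauchy-Schwarz inequality. The second follows from convexity, since $\ell(0,y)\ge\ell(f,y)-\langle\nabla_f\ell,f\rangle$.
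\end{proof}

\subsection{The generalization theorem}

Fix the sample. For a pattern $s$ and a set $K$ with $|K|\le d$, let
\[
\mathcal Y_{s,K}=\{\theta\in\Sigma_K:\ s(\theta)=s,\ \kappa(\theta)=|K|\}\subseteq M_{s,K},
\]
with $M_{s,K}$ as in \eqref{eq:manifold}. Every $\theta$ lies in one of these sets: take $s=s(\theta)$, and let $K$ index a basis of $V(\theta)$. The \emph{stratum} $\mathcal S_{s,K}$ is the interior of $\mathcal Y_{s,K}$ relative to $M_{s,K}$. It is a smooth manifold of codimension $|K|$, and its tangent space at $\theta$ is $V(\theta)^\perp$. For fixed $K$, the strata $\mathcal S_{s,K}$ are disjoint subsets of $\Sigma_K$.

\begin{lem}[Minima Lie on Strata]\label{lem:strata}
For Lebesgue almost every $\omega$, every solution $\theta$ of \eqref{eq:stationary} lies on a stratum.
\end{lem}

\begin{proof}
By induction over layers, $s(\theta)=s$ if and only if $\mathrm{sign}\,u^s_\alpha(\theta)=s_\alpha$ for all $\alpha$. Hence $\mathcal Y_{s,K}$ is semialgebraic. Put $r=|K|$. The set $\mathcal Y_{s,K}\setminus\mathcal S_{s,K}$ has empty interior in $M_{s,K}$, so by (F1) it is a finite union of manifolds of dimension less than $d-r$. If $\theta\in\mathcal Y_{s,K}$ solves \eqref{eq:stationary}, then Lemma~\ref{lem:gradient}(a) gives
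\[
\omega=\theta+\lambda^{-1}\nabla\hL^s(\theta)+\sum_{\alpha\in K}\mu_\alpha\nabla u^s_\alpha(\theta)\qquad\text{for some }\mu\in\R^r.
\]
The right side is a $C^1$ function of $(\theta,\mu)$, so it maps $(\mathcal Y_{s,K}\setminus\mathcal S_{s,K})\times\R^r$ to a null set. There are finitely many pairs $(s,K)$.
\end{proof}

The next lemma combines the change of variables discussed in the introduction with the normal coordinates of Weyl's tube formula \cite{weyl}.

\begin{lem}[Change of Variables on a Stratum]\label{lem:area}
Let $M\subseteq\R^d$ be a smooth submanifold of codimension $r$, and let $U\in C^2(\R^d)$. Let $\mathrm{Cr}(\omega)$ be the set of critical points of the restriction of $U+\frac12\|\cdot-\omega\|^2$ to $M$, and let $A(\theta,\omega)$ be the Hessian of this restriction at such a point. Almost surely $\det A\ne0$ on $\mathrm{Cr}(\omega)$, and for every measurable $g\ge0$,
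\[
\E_\omega\sum_{\theta\in\mathrm{Cr}(\omega)}\frac{g(\theta)\,e^{-\langle\theta,\theta-\omega\rangle/\tau^2}}{|\det A(\theta,\omega)|}\le\int_Mg\,d\gamma_r .
\]
Suppose that the sum is restricted to points with $\omega-\theta-\nabla U(\theta)\in\Omega_\theta$, for a measurable family of sets $\Omega_\theta$ of normal vectors with $r$-dimensional volume at most $v$. Then the right side may be multiplied by $v(2\pi\tau^2)^{-r/2}$.
\end{lem}

\begin{proof}
We have $\theta\in\mathrm{Cr}(\omega)$ exactly when $\nu=\omega-\theta-\nabla U(\theta)$ is normal to $M$ at $\theta$. Partition $M$ into countably many Borel pieces, each contained in the domain of a smooth orthonormal normal frame $e_1,\dots,e_r$. On each piece consider the $C^1$ map
\[
\Psi(\theta,\mu)=\theta+\nabla U(\theta)+\sum_{a=1}^r\mu_ae_a(\theta),\qquad\mu\in\R^r .
\]
Its derivative in $\mu$ is an isometry onto the normal space. The tangential part of its derivative in $\theta$ is the symmetric operator on $T_\theta M$ with quadratic form
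\[
z\mapsto\|z\|^2+\langle z,\nabla^2U\,z\rangle+\sum_a\mu_a\langle D_ze_a,z\rangle .
\]
This operator is $A$. Indeed, along a curve $c$ in $M$ with $c(0)=\theta$ and $c'(0)=z$, the second derivative of the objective is $\|z\|^2+\langle z,\nabla^2Uz\rangle-\langle\nu,c''(0)\rangle$. Differentiating $\langle e_a,c'\rangle=0$ gives $-\langle e_a,c''(0)\rangle=\langle D_ze_a,z\rangle$.

The Jacobian of $\Psi$ is therefore $|\det A|$. By the area formula, the image of $\{\det A=0\}$ is null. Next we use the identity
\[
\|\omega\|^2+2\langle\theta,\theta-\omega\rangle=\|\theta\|^2+\|\theta-\omega\|^2 .
\]
Together with the area formula, it shows that the expectation equals
\[
\int_Mg(\theta)\Big[(2\pi\tau^2)^{-r/2}\int_{(T_\theta M)^\perp}e^{-\|\nabla U(\theta)+\nu\|^2/2\tau^2}\,d\nu\Big]\,d\gamma_r(\theta).
\]
The bracket is at most $1$. If $\nu$ is restricted to $\Omega_\theta$, it is at most $v(2\pi\tau^2)^{-r/2}$.
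\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:area} to each stratum $\mathcal S_{s,K}$ with $U=\hL^s/\lambda$, and denote its critical set by $\mathrm{Cr}_{s,K}$. On this stratum $\Phi=\Phi^s$. By Lemmas~\ref{lem:gradient}(b), \ref{lem:strata} and \ref{lem:area}, almost surely every local minimum belongs to some $\mathrm{Cr}_{s,K}$ with $|K|=\kappa(\theta)$, and has $A\succ0$.

\emph{Step 1: the determinant.} Let $\theta$ be such a minimum, take $w_q$ from \eqref{eq:stationary}, and put $\bar\Phi=\sum_qw_q\Phi^q$. All points of the stratum have the same adjacent patterns, so $\bar\Phi=\Phi$ on the stratum by Lemma~\ref{lem:gradient}(a). Also $\nabla\bar\Phi(\theta)=0$. Consequently $A$ is the restriction of $\nabla^2\bar\Phi(\theta)/\lambda$ to $T=V(\theta)^\perp$.

For $z\in T$, Lemma~\ref{lem:gradient}(a) gives $J^qz=Jz$. By \eqref{eq:hessian}, $A$ is thus the restriction to $T$ of
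\[
\Id+\I(\theta)/\lambda+Q,\qquad Q=\lambda^{-1}\sum_qw_qQ^q .
\]
The matrix $Q$ has zero diagonal blocks and norm at most $B/\lambda$. Lemma~\ref{lem:det} with $m=L+1$ yields
\begin{equation}\label{eq:detbound}
\log\det A\le(L+1)\log\det\Big(\Id+\frac{\I(\theta)}{(L+1)\lambda}\Big)+\kappa(\theta)(L+1)\log\Big(1+\frac{B(\theta)}\lambda\Big).
\end{equation}

\emph{Step 2: a fixed parameter.} Let $\psi(a,b)=(b-a)_+^2/(2b)$ for $a,b\in[0,1]$, with $\psi(a,0)=0$. This function is convex in $a$ and at most $1/2$. Let $a$ be the average of $k$ i.i.d.\ variables in $[0,1]$ with mean $b$. Chernoff's lower tail bound gives $\mathbb P(k\psi(a,b)>t)\le e^{-t}$, and hence
\[
\E\,e^{k\psi(a,b)}\le1+\int_0^{k/2}e^te^{-t}\,dt\le k+1 .
\]
Put $g(\theta)=\exp\big(N\psi(\herr(\theta),\err(\theta))\big)$. Fix $K$ with $|K|=r$, and split the sample into the at most $r$ examples that appear in $K$ and the rest. By convexity, for every fixed $\theta$,
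\[
\E\big[g(\theta)\,\big|\,\text{examples in }K\big]\le(N+1)e^{r/2}.
\]
The set $\Sigma_K$ is determined by the examples in $K$. Tonelli's theorem and Lemma~\ref{lem:volume} therefore give
\begin{equation}\label{eq:moment}
\E\int_{\Sigma_K}g\,d\gamma_r\le(N+1)(\sqrt e\,\Gamma)^r .
\end{equation}

\emph{Step 3: summing over strata.} Define
\[
\Xi=\sum_K(4Nn\Gamma)^{-|K|}\sum_s\ \sum_{\theta\in\mathrm{Cr}_{s,K}}\frac{g(\theta)\,e^{-\langle\theta,\theta-\omega\rangle/\tau^2}}{|\det A|}.
\]
The strata depend semialgebraically on the coefficients of the polynomials $u^s_\alpha$, and nondegenerate critical points are isolated, so $\Xi$ is measurable. Take the expectation over $\omega$ by Lemma~\ref{lem:area}, and use that the strata with a given $K$ are disjoint subsets of $\Sigma_K$. There are at most $(Nn)^r$ sets $K$ of size $r$, so \eqref{eq:moment} gives
\[
\E\,\Xi\le(N+1)\sum_{r\ge0}(\sqrt e/4)^r\le2(N+1).
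\]
By Markov's inequality, with probability at least $1-\delta$ every term of $\Xi$ is at most $2(N+1)/\delta$. Every local minimum then satisfies
\[
N\psi(\herr,\err)\le\frac{\langle\theta,\theta-\omega\rangle}{\tau^2}+\log\det A+\kappa\log(4Nn\Gamma)+\log\frac{2(N+1)}\delta .
\]
Since $L\le n$, $k_t\le n$ and $8e\le22$, we have $4Nn\Gamma\le4Nd\,(22n^2)^{L+1}$. With \eqref{eq:detbound} this gives $0\le N\psi(\herr,\err)\le\C_\delta$. Thus $(\err-\herr)_+^2\le2\,\err\cdot\C_\delta/N$, and solving this quadratic inequality proves the bound. The statement for plain networks follows from Proposition~\ref{prop:radial}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:saddle}]
Beyond \eqref{eq:stationary}, minimality was used only to obtain $A\succ0$. Suppose that $A$ has $\iota$ negative eigenvalues. Each has absolute value at most $B/\lambda$, because $\Id+\I/\lambda\succ0$. Apply Lemma~\ref{lem:det} on the positive eigenspace of $A$, which has codimension $\kappa+\iota$ in $\R^d$. This gives \eqref{eq:detbound} for $|\det A|$ with an additional term $(L+2)\iota\log(1+B/\lambda)\le2\iota\Lambda$.
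\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
As a function of the margin $z=yf$, the loss $\ell(z)=\log(1+e^{-z})$ satisfies $\ell''\le-\ell'\le\ell\le e^{-z}$. The Fisher term is thus at most $\tr\I/\lambda\le G^2\hL/\lambda$. Moreover $-z\ell'(z)\le z_+\ell(z)\le\ell\log(1+1/\ell)$. The function $t\log(1+1/t)$ is concave, so Proposition~\ref{prop:radial} and Jensen's inequality bound the radial term by $(L+1)\hL\log(1+1/\hL)/(\lambda\tau^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svm}]
Regard $1-yf_\theta(x)$ as the pre-activation of one more hidden unit. Let the new output be the activation of this unit, with an empty parameter block, and let the loss be the identity. The objective is unchanged, the Fisher matrix is zero, and an error occurs exactly when the new output is at least $1$.

In an adjacent pattern $q$, the new unit can be on only for examples with $Y_if_\theta(X_i)\le1$. By homogeneity,
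\[
-\langle\theta,\nabla\hL^q(\theta)\rangle=\frac{L+1}N\sum_{i:\text{ unit on}}Y_if_\theta(X_i)\le\frac{(L+1)k}{N}.
\]
By \eqref{eq:stationary} and $\lambda\tau^2\ge1/N$, the radial term is at most $(L+1)k$. Theorem~\ref{thm:main} gives $\err\le2\,\herr+3\,\C_\delta/N$, and $\herr\le k/N$.
\end{proof}

\subsection{Examples and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lceil2N/d\rceil$. Let $X$ be uniform on the one-hot vectors indexed by $(j,a)\in[d]\times[b]$, and let $Y=0$, so that $\ell=f^2/2$. The network will compute $f_\theta(j,a)=g_a(\theta_j)$ for continuous piecewise linear functions $g_a$.

\emph{Construction.} Put $h=2^{-b}N^{-3}/4$. Divide $[0,N^{-2}]$ into $N2^b$ intervals of length $4h$, one for each pair $(D,\rho)$ with $D\subseteq[b]$ and $\rho\in\{1/N,2/N,\dots,1\}$. If $z$ is the center of the interval for $(D,\rho)$, define, for $|t|\le h$,
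\[
g_a(z+t)=\begin{cases}\phi(t),&a\in D,\\1,&a\notin D.\end{cases}
\]
The profile $\phi$ is specified below. Set $g_a=1$ outside $[h/2,\,N^{-2}-h/2]$, and interpolate linearly in the remaining gaps.

The first hidden layer has one unit $\sigma(\theta_j-t)$ for each $j$ and each knot $t$. Every $g_a(\theta_j)$ is an affine function of these units. With $g_*=\max_a\sup|g_a|$, the second hidden layer has the units
\[
\sigma\big(g_a(\theta_j)+2g_*-4g_*(1-x_{j,a})\big),
\]
and the output is their sum minus $2g_*$. The second layer pre-activations never vanish. Each $f^q$ is affine in $\theta$, so $B=0$. Since $n=O(dN2^b)$, we have $\Lambda=O(b+\log N)$. Note also that $d(b+\log N)=O(N)$.

\emph{The minimum.} For large $N$, with probability at least $1-2/N$ all coordinates satisfy $|\omega_j|\le N-1$ and $\omega_j\notin[0,N^{-2}]$. In cases (a) and (b) we work on this event. Let $D_j$ be the set of $a$ such that $(j,a)$ is in the sample, and let $\rho_j$ be the fraction of examples with first index $j$. If $\rho_j=0$, take $\theta_j=\omega_j$. Otherwise let $z_j$ be the center for $(D_j,\rho_j)$ and write $\theta_j=z_j+t$. The objective is a sum over coordinates, and for $|t|\le h$ the $j$-th summand is
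\[
\frac{\rho_j}2\phi(t)^2+\frac\lambda2(z_j+t-\omega_j)^2 .
\]
In each case we find a local minimum of it with $|t|<h$ and $|\phi(t)|\le1/2$. Then $\herr=0$. Every unobserved input has output $1$, so $\err\ge1-N/(db)\ge1/2$. Finally, $|\langle\theta,\theta-\omega\rangle|\le d\cdot N^{-2}\cdot N\le1$.

(a) Take $\lambda=1$ and $\phi(t)=Mt$ with $M^2=2N^2/h$. The minimum is at $t=(\omega_j-z_j)/(1+\rho_jM^2)$. Hence $|t|\le h/2$ and $|\phi(t)|\le N\sqrt{h/2}\le1/2$. No coordinate is at a knot, so $\kappa=0$. The Fisher matrix is diagonal with entries $\rho_jM^2$, and the Fisher term is at most $3d\log(1+M^2)=O(N)$.

(b) Take $\lambda=1/(64N^4)$ and $\phi(t)=\frac14+8N^2\lambda|t|$. At $t=0$ the loss grows in both directions with slope $2\rho_jN^2\lambda\ge2N\lambda$, while the slope of the penalty is at most $N\lambda$ in absolute value. So $t=0$ is a local minimum. In every adjacent pattern, the output on an example with first index $j$ depends only on $\theta_j$ and has slope $\pm8N^2\lambda$. Hence $\nabla^2\hL^q\succeq0$, with trace $64N^4\lambda^2=\lambda$. In particular $\tr\I=\lambda$. Since $\kappa\le d$, the kink term is $O(N)$.

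(c) Take $\omega=0$, $\lambda=1$, and $\phi(t)=\frac14-4zt/\rho$ on the interval for $(D,\rho)$ with center $z$. The summand is a strictly convex quadratic with derivative zero at $t=0$. No coordinate is at a knot, so $\kappa=0$. Moreover $\tr\I=\sum_{j:\rho_j>0}16z_j^2/\rho_j\le16N^{-2}\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Each $f^q$ is linear in $\theta$, so $B=0$ and $\Lambda=O(\log(2d))$. The proof of Proposition~\ref{prop:radial}, with degree one, gives $\langle\theta,\theta-\omega\rangle\le(\log2)/\lambda$. Since $\ell''\le1/4$ and $\|\nabla f_\theta(X_i)\|\le1$, we have $\tr\I\le1/4$. The radial and Fisher terms thus sum to at most $1/\lambda$. By \eqref{eq:detbound}, so do the radial term and $\log\det A$.

The vectors $\nabla u_{(i,j)}=e_j\otimes X_i$ are linearly independent. Hence each $\Sigma_K$ is a linear subspace with $\gamma_{|K|}(\Sigma_K)=1$, and on a stratum $K$ is the set of all vanishing pre-activations. At a local minimum on $\mathcal S_{s,K}$, equation \eqref{eq:stationary} reads
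\[
\omega-\theta-\frac{\nabla\hL^s(\theta)}{\lambda}=\sum_{(i,j)\in K}t_{ij}\,\frac{\epsilon_j\,\partial_f\ell(f_\theta(X_i),Y_i)}{\sqrt n\,N\lambda}\;e_j\otimes X_i,\qquad t_{ij}\in[0,1].
\]
The right side ranges over a parallelepiped $\Omega_\theta$ of volume at most $\eta^{|K|}$, where $\eta=1/(\sqrt nN\lambda)$. The second part of Lemma~\ref{lem:area} gives
\[
\E_\omega\sum_{\theta\text{ local minimum}}e^{\kappa(\theta)-1/\lambda}\le\sum_K\Big(\frac{e\eta}{\sqrt{2\pi}}\Big)^{|K|}=\Big(1+\frac{e\eta}{\sqrt{2\pi}}\Big)^{Nn}\le e^{2\sqrt n/\lambda}.
\]
By Markov's inequality, with probability at least $1-\delta$ every local minimum satisfies $\kappa\le(2\sqrt n+1)/\lambda+\log(1/\delta)$.
\end{proof}

\end{document}
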